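\documentclass[12pt]{article}

\usepackage{times,amsmath,amsfonts,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\nselect}{N_{\mathsf{sel}}}
\newcommand{\niter}{N_{\mathsf{iter}}}
\newcommand{\ovh}{\mathsf{ovh}}
\newcommand{\Ares}{\cA_{\mathrm{res}}}
\newcommand{\Wait}{\mathsf{Wait}}
\newcommand{\Rare}{\mathsf{Rare}}

\title{Interactive Algorithms: from Many Pools to One Stream}
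\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study interactive algorithms that receive a sequence of $k$ pools, each holding $m$ i.i.d.~elements, and select $q$ elements from every pool. A stream algorithm must instead decide on each element as it arrives. For a single pool, Sabato and Hess showed that reproducing the output distribution with $q$ selections can require a stream of length exponential in $q$. We ask whether this price must be paid again for every pool. We give a black-box stream algorithm that emulates any $k$-pool algorithm exactly, under any unknown source distribution. Once $k\gg m\log m$, it uses only $(1+o(1))kq$ selections and $(1+o(1))km$ observed elements in expectation. The algorithm relies on a stock of spare selections, which it reuses from pool to pool. Without spare selections, the exponential price can be incurred $k$ times over, for any $k\le 2^m$. We further show that the overhead of emulation, in the worst case over $q$, is $1+m/k$ up to logarithmic factors.
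\end{abstract}

\section{Introduction}

An \emph{interactive algorithm} is shown candidate elements, selects some of them, and learns a hidden response for each one that it selects. Active learning is the standard example: the elements are unlabeled examples and the responses are their labels. Such algorithms are often deployed for long periods. Consider a content moderation service that collects $m$ posts every hour, sends $q$ of them to a human reviewer, and updates its model before the next hour. Within each hour the service is \emph{pool-based}, since it sees all the candidates before choosing. Suppose now that a post can be sent for review only at the moment it arrives, so that the service must become \emph{stream-based}. Can it keep its statistical behavior, with the same traffic and the same rate of reviews?

\citet{SH16} introduced the problem of emulating a pool algorithm on a stream. In their model the data are i.i.d.~from an unknown distribution, and the stream algorithm must reproduce the output distribution of the pool algorithm exactly. They gave an emulator that makes $q$ selections and observes at most $m^2(em/(q-1))^{q-1}$ elements in expectation, and proved that an exponential dependence on $q$ is unavoidable with $q$ selections. For utility-based algorithms they obtained a stream length of $O(qm)$ with $O(q)$ selections, and a lower bound of $\Omega(qm/\log q)$ with $q$ selections. The journal version \citep{SH18} also treats streams whose elements are known in advance. Other comparisons of the two settings concern specific learning problems. For instance, the minimax label complexity bounds of \citet{HY15} apply to both, when unlabeled data are unlimited. Batch active learning \citep[e.g.,][]{GWZ22} studies a different restriction, in which the queries to one pool are grouped.

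The emulation results above concern one pool. In this work we ask what emulation costs \emph{per pool}, when there are $k$ pools in succession. Questions of this type are classical in communication complexity \citep{FKNN95}, but to our knowledge this one has not been raised. We allow the treatment of each pool to depend arbitrarily on the earlier pools. Independent repetitions of one pool algorithm are a special case.

Our main result is that the gap between the two settings disappears in the long run. For every $\epsilon\in(0,1)$, any $k$-pool algorithm can be emulated exactly with an expected number of
\[
kq+O\big(\epsilon^{-4}qm\log(2km)\big)\ \text{ selections,}
\]
and an expected number of
\[
(1+\epsilon)km+O\big(\epsilon^{-4}m^2\log(2km)\big)\ \text{ observed elements.}
\]
Neither bound contains an exponential term, even as a one-time cost. The emulator keeps a stock of spare selected elements. It hides the current pools in this stock, and then forgets where they are. This makes the next required element easy to find. When a pool is output, the stock is again an i.i.d.~sample, independent of everything output so far, so it can be reused indefinitely.

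We then provide lower bounds. The leading term $km$ is optimal, even for utility-based algorithms. Spare selections are necessary: for $k\le2^m$, an emulator that makes exactly $kq$ selections may need $k\binom{\lfloor m/16\rfloor}{q}$ observed elements. Finally, define the overhead of an emulator as the larger of the factors by which it exceeds $kq$ selections and $km$ observations. In the worst case over $q$, the optimal overhead lies between $\Omega(1+m/(k\log m))$ and $O(1+(m\log m)/k)$. As in \citet{SH16}, we count only selections and observations. Our emulator is not computationally efficient in general.

The proofs draw on several known ideas. Waiting for a replacement of an element that has already passed, and completing a pool by rejection sampling, appear in \citet{SH16}. So does the idea of proving a lower bound by making the last selection hard to match with the earlier ones. Planting a structure in a random set and resampling it from the posterior is used by \citet{MNSZ22} to prove the spread lemma of \citet{ALWZ21} and \citet{FKNP21}. Our moment bound follows the method of \citet{JOR04}. The exact treatment of rare events is in the spirit of Bernoulli factories \citep{NP05}, and the independence of the stock from past outputs is analogous to the output theorem of \citet{Burke56} for queues.

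Section~\ref{sec:def} defines the model. Section~\ref{sec:simple} discusses simple approaches and introduces our basic tool. The emulator is given in Section~\ref{sec:main}, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:active} applies the result to active learning, and Section~\ref{sec:conc} concludes. Three proofs are deferred to Appendix~\ref{ap:proofs}.

\section{Definitions}\label{sec:def}

We write $[n]=\{1,\ldots,n\}$, $(n)_j=n(n-1)\cdots(n-j+1)$ and $z_+=\max(z,0)$. Indicators are denoted by $\one[\cdot]$, and concatenation by $\circ$. Elements and responses belong to measurable spaces $\cX$ and $\cY$, and all algorithms are measurable. The source is a distribution $\cD$ over pairs $v=(x,y)\in\cX\times\cY$, with marginal $\cD_X$ on $\cX$.

Let $k\ge1$ and $1\le q\le m$. A \emph{$k$-pool algorithm} $\cA_p$ interacts with $k$ independent pools, each drawn from $\cD^m$, one after the other. On reaching a pool it sees its $m$ elements. It then selects $q$ distinct positions of that pool one at a time, and receives each response before making the next selection. Its decisions may depend on everything it has seen. Its \emph{output} is $(O_1,\ldots,O_k)$, where $O_i$ is the multiset of pairs selected from pool $i$. Its \emph{transcript} consists of all $km$ elements, together with the selected positions in order and their responses. For a $1$-pool algorithm $\cA$, we denote by $\cA^k$ the algorithm that runs $\cA$ independently on each of $k$ pools.

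A \emph{stream algorithm} interacts with a sequence drawn from $\cD^\infty$. In each iteration it observes the next element, and either selects it and receives its response, or gives up that response forever. It may be randomized, and it may remember everything it observes. It terminates almost surely, and outputs $k$ multisets of $q$ selected pairs each, using no stream position twice. As in \citet{SH16}, it may discard selected pairs. It also need not announce, when selecting a pair, which multiset the pair will join. We denote by $\nselect$ the number of selected elements, including discarded ones, and by $\niter$ the number of observed elements.

\begin{definition}
A stream algorithm is \emph{$\cD$-equivalent} to $\cA_p$ if their outputs have the same distribution under $\cD$. It is \emph{equivalent} to $\cA_p$ if this holds for every $\cD$. Its \emph{overhead} is
\[
\sup_{\cD}\ \max\left\{\frac{\E[\nselect]}{kq},\frac{\E[\niter]}{km}\right\}.
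\]
We denote by $\ovh(k,m,q)$ the supremum, over all domains and $k$-pool algorithms, of the infimum of the overheads of equivalent stream algorithms.
\end{definition}

Since $\nselect\ge kq$, the overhead is at least $1$.

For the upper bounds we make two conventions. First, $\cA_p$ is deterministic. This loses no generality: the stream algorithm can attach an independent uniform tag in $[0,1]$ to each element, and let $\cA_p$ take the randomness it needs for a pool from the tag of the first element of that pool. Second, $\cA_p$ is defined on more than $k$ pools, by selecting the first $q$ positions of each later pool.

\section{Simple approaches to emulation}\label{sec:simple}

Two emulators of $\cA^k$ follow directly from \citet{SH16}. The first selects all of the first $km$ elements, and has overhead $m/q$. The second applies their general emulator $k$ times. It makes $kq$ selections, but its overhead can be exponential in $q$. Neither improves as $k$ grows.

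A third approach is to simulate the pool algorithm on elements that have already passed. Whenever it asks for a pair $v$, we replace $v$ by a new pair with the same conditional distribution given the rest of the simulation. We state this step in the form needed below.

Let $\mu$ be a distribution on a space $\cS$, and let $E$ be an event. We say that $(v,S)$ \emph{has density $f$ on $E$}, where $f:\cX\times\cS\to[0,\infty)$, if
\[
\P[E\wedge (v,S)\in B]=\int_B f(x,S)\,d\cD(x,y)\,d\mu(S)\qquad\text{for all measurable }B.
\]
Thus $f$ integrates to $\P[E]$, and it does not depend on the response of $v$. For $f\le K$, the procedure $\Wait(f,K,S)$ observes new pairs $v_1,v_2,\ldots$ from the stream. It selects $v_n=(x_n,y_n)$ with probability $f(x_n,S)/K$, stops at the first selection, and returns the selected pair $v'=v_T$.

\begin{lemma}\label{lem:wait}
Suppose that $(v,S)$ has density $f\le K$ on $E$, and that $\Wait(f,K,S)$ is run on $E$, on pairs independent of $(v,S,\one[E])$.
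\begin{enumerate}[label=(\alph*)]
\item $(v',S)$ has density $f$ on $E$, and $\E[T\,\one[E]]\le K$.
\item Let $R\sim\cD^\infty$ be independent of all of the above. Conditioned on $E$, the sequence $(v_1,\ldots,v_{T-1},v)\circ R$ has law $\cD^\infty$ and is independent of $(v',S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p(S)=K^{-1}\int f(x,S)\,d\cD_X(x)$. On $E$, the density of $S$ is $Kp(S)$, so $p(S)>0$ almost surely on $E$. Condition on $E$ and $S$. Then $T$ is geometric with parameter $p(S)$. The pairs $v$ and $v'$ both have density $f(\cdot,S)/(Kp(S))$ with respect to $\cD$, and $v$, $v'$ and $(v_1,\ldots,v_{T-1})$ are independent. Part (a) follows, since
\[
\E[T\,\one[E]]=\int_{p(S)>0}\frac{Kp(S)}{p(S)}\,d\mu(S)\le K .
\]
Under the same conditioning, $(v_1,\ldots,v_{T-1},v')\circ R$ has law $\cD^\infty$, because $T$ is a stopping time. It is also independent of $v$. Exchanging $v$ and $v'$ does not change the joint law, which gives (b).
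\end{proof}

The cost of a replacement is therefore at most the supremum of the density. If $S$ is simply the rest of the pool, with the earlier selections marked, this supremum can be exponential in the number of earlier selections. In the next section we construct an $S$ for which the density is almost always at most about $m/q$.

\section{An equivalent algorithm with overhead close to one}\label{sec:main}

We present the stream algorithm $\Ares$ (Alg.~\ref{alg:res}). It does not know $\cD$, and it uses $\cA_p$ only by running it on inputs of its choice. It has an integer parameter $h\ge1$, which plays the role of $1/\epsilon$. Set
\[
c=24km,\qquad t=\lceil10h\ln c\rceil,\qquad b=2ht(h+1)^2m,
\]
\[
M=(h+1)m,\qquad L=bq,\qquad G=bm,\qquad \kappa=\frac{M}{hq},\qquad K=e^{1/h}\kappa .
\]
We will use the following consequences of these definitions:
\begin{equation}\label{eq:params}
40M\le b\le 88h^4m\ln c,\qquad m\le qK\le e^{2/h}m,\qquad 4kqK\le c,
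\end{equation}
\begin{equation}\label{eq:sigma}
\sigma:=\frac{(h+1)qM}{L}+\frac{M^2}{G}=\frac1{ht}.
\end{equation}

\subsection{The algorithm}

The algorithm works in $k$ stages of $q$ steps each. In stage $i$, its state consists of:
\begin{itemize}
\item the \emph{history} $H$, which holds $i-1$ finished pools;
\item the \emph{frame} $F$, a sequence of $M$ pairs that tentatively form pools $i,\ldots,i+h$;
\item the \emph{phase} $U\in\{0,\ldots,hq-1\}$;
\item a sequence $W$ of $L+G$ \emph{spares};
\item an infinite stack $R$ of pairs, from which future pools are taken.
\end{itemize}
Initially $R$ is a sample from $\cD^\infty$ that is independent of everything else. The algorithm does not look at an entry of this initial sample until it is popped. It can therefore obtain the entry at that moment, by observing one more element of the stream. Entries pushed onto $R$ later are pairs that have already been observed.

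Selections of $\cA_p$ ``in $F$'' always refer to its run on $H\circ F$. To avoid confusion, we call a pair \emph{revealed} if the stream algorithm has selected it. The state may contain unrevealed pairs, whose responses the algorithm never uses. At the start of step $\tau\in[q]$ of each stage, the following invariants will hold, with $j=U+\tau-1$.
\begin{enumerate}[label=(I\arabic*)]
\item $H,F,U,W,R$ are independent, $U$ is uniform, and the other four are i.i.d.~samples from $\cD$.
\item The pairs that $\cA_p$ selects in $H$, the first $j$ pairs that it selects in $F$, and the first $L-U$ spares are revealed. No stream position occurs twice in the state.
\end{enumerate}
The \emph{target} of the step is selection number $j+1$ of $\cA_p$ in $F$. It exists because $j+1<(h+1)q$. The target is a uniformly random one of $hq$ selections out of $M$ pairs, so its marginal density is at most $\kappa\approx m/q$. This is the purpose of the phase. The purpose of the spares is to bring the joint density close to this marginal density.

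\paragraph{Mixing.}
In step $\tau$, we write $F$ and $W$ into an array whose positions are the disjoint union $\{0\}\cup Z\cup\Gamma$, where
\[
|Z|=\ell:=L+\tau-1,\qquad |\Gamma|=g:=G+M-\tau .
\]
These sizes do not depend on $U$. A \emph{placement} is an injection $\pi:[M]\to\{0\}\cup Z\cup\Gamma$ whose image contains $0$, and for which $j(\pi):=|\pi^{-1}(Z)|$ lies in $\{\tau-1,\ldots,\tau+hq-2\}$. Its weight is
\[
\omega(\pi)=\frac{1}{hq\,(\ell)_{j(\pi)}\,(g)_{M-j(\pi)-1}} .
\]
To \emph{mix}, draw $\pi$ uniformly from the $(\ell)_j(g)_{M-j-1}$ placements that send the first $j$ selected coordinates of $F$ into $Z$, the target to $0$, and the other coordinates into $\Gamma$. Write $F$ into the array according to $\pi$. This leaves $L-U$ free positions in $Z$ and $G+U$ in $\Gamma$. Fill them with $W$ in order, starting with $Z$. Denote the pair at position $0$ by $v=(x,y)$. Denote the rest of the array by $S$, and call it the \emph{reservoir}. By (I2), all the pairs in $Z$ are revealed.

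Any placement $\pi$ reads a frame from the array. Call $\pi$ \emph{consistent} with $(x,S)$ if the first $j(\pi)$ selections of $\cA_p$ in this frame form the set $\pi^{-1}(Z)$, and its next selection is $\pi^{-1}(0)$. Define
\[
w(x,S)=\sum_\pi\omega(\pi)\,\one[\pi\text{ is consistent with }(x,S)].
\]
The dependence on $H$ and $\tau$ is left implicit. Consistency can be tested by running $\cA_p$ until it first selects a frame coordinate outside $\pi^{-1}(Z)$. Hence $w$ can be computed without any response at $\{0\}\cup\Gamma$.

To \emph{unmix} an array $(v,S)$, draw a consistent placement $\pi$ with probability $\omega(\pi)/w(x,S)$, and set $U=j(\pi)-\tau+1$. Read $F$ through $\pi$, and read $W$ from the remaining positions in order, starting with $Z$.

\paragraph{Replacing the target.}
Between mixing and unmixing, the algorithm replaces $v$ by a revealed pair. We will see that $w$ rarely exceeds $K$. To keep the emulation exact, we split $w$ into layers,
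\[
w=\sum_{n\ge0}w_n,\qquad w_n=\min\{K,(w-nK)_+\},
\]
and draw layer $n$ with probability $w_n(x,S)/w(x,S)$. In layer $0$ we call $\Wait$. The other layers have a tiny probability, but this alone does not make them cheap, since the bound in Lemma~\ref{lem:wait} does not decrease with $\P[E]$. For these layers we use a different procedure, which may also replace the reservoir.

Let $\mu=\cD^{\ell+g}$. A \emph{fresh reservoir} is a sample from $\mu$, obtained by observing $\ell+g$ new elements and selecting the $\ell$ that are put in $Z$. The next lemma is proved in Appendix~\ref{ap:proofs}.

\begin{lemma}\label{lem:rare}
Let $\gamma\ge2$ be an integer, and let $0\le f\le K$ be a function of $(x,S)$ that does not depend on the responses in $\Gamma$. Suppose that $\mu\{S:f(x,S)>0\}\le\gamma^{-5}$ for every $x$, and that $(v,S)$ has density $f$ on an event $E$. There is a procedure $\Rare(f,\gamma,v,S)$, run on $E$ and not depending on $\cD$, with the following properties.
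\begin{enumerate}[label=(\alph*)]
\item It draws fresh reservoirs and makes one call to $\Wait$. It returns $(v',S')$, where $v'$ is the pair selected in that call, and $S'$ is $S$ or one of the fresh reservoirs.
\item $(v',S')$ has density $f$ on $E$.
\item The number of fresh reservoirs and the number of elements observed by $\Wait$, both counted as zero outside $E$, each have expectation at most $K/(\gamma-1)$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[h]
\caption{Algorithm $\Ares$}
\label{alg:res}
\begin{algorithmic}[1]
\REQUIRE $k,m,q,h$, black-box $k$-pool algorithm $\cA_p$.
\STATE Select the first $M$ elements, and let them form $F$.
\STATE Observe $L+G$ elements, selecting the first $L$, and let them form $W$.
\STATE $H\leftarrow()$. Draw $U$ uniformly from $\{0,\ldots,hq-1\}$.
\FOR{$i=1:k$}
\FOR{$\tau=1:q$}
\STATE Mix $(U,F,W)$ into $(v,S)$, where $v=(x,y)$.
\STATE Draw $n\ge0$ with probability $w_n(x,S)/w(x,S)$.
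\IF{$n=0$}
\STATE $v'\leftarrow\Wait(w_0,K,S)$ and $S'\leftarrow S$.
\STATE $R\leftarrow(v_1,\ldots,v_{T-1},v)\circ R$, where $v_1,\ldots,v_{T-1}$ were rejected by $\Wait$.
\ELSE
\STATE $(v',S')\leftarrow\Rare(w_n,n^2c,v,S)$.
\ENDIF
\STATE Unmix $(v',S')$ into new values of $(U,F,W)$.
\ENDFOR
\STATE Move the first pool of $F$ to $H$. Output the pairs that $\cA_p$ selects in it as $O_i$.
\STATE Pop $m$ pairs from $R$ and append them to $F$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Equivalence}

We first identify $w$ as a density.

\begin{lemma}\label{lem:mix}
Suppose that (I1) holds, and condition on $H$. The mixed array $(v,S)$ has density $w$. Unmixing any array with density $w$ gives a triple $(U,F,W)$ with the law in (I1).
\end{lemma}

\begin{proof}
Fix a placement $\pi$. The map from $(F,W)$ to $(v,S)$ defined by $\pi$ permutes coordinates, so it carries $\cD^{M+L+G}$ to $\cD\times\mu$. Given $(F,W)$, the probability of using $\pi$ is $\omega(\pi)$ if $\pi$ is consistent with the resulting array, and zero otherwise. Here the factor $1/(hq)$ is the probability that $U=j(\pi)-\tau+1$. Thus $(\pi,v,S)$ has density $\omega(\pi)\one[\pi\text{ is consistent}]$. Summing over $\pi$ gives the first claim. Unmixing draws $\pi$ from its conditional law given the array and inverts the map, which gives the second claim.
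\end{proof}

The next lemma is the main estimate. It holds for every $x$, and it uses no property of $\cA_p$ beyond the fact that $\cA_p$ selects from its input. Let $\bar w(S)=\int w(x,S)\,d\cD_X(x)$.

\begin{lemma}\label{lem:moment}
Fix $H$ and $\tau$, and let $S\sim\mu$.
\begin{enumerate}[label=(\alph*)]
\item For every $x\in\cX$ and every integer $n\ge1$, $\P[w(x,S)>nK]\le(n^2c)^{-5}$.
\item $\E[\bar w(S)]=1$ and $\E[\bar w(S)^2]\le e^\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $A\subseteq Z\cup\Gamma$, let $S_A$ be the entries of $S$ in $A$, and let
\[
\Phi(A)=(1+M/\ell)^{|A\cap Z|}(1+M/g)^{|A\cap\Gamma|}.
\]
We claim that
\begin{equation}\label{eq:cond}
\E[w(x,S)\mid S_A]\le\kappa\,\Phi(A)\qquad\text{and}\qquad \E[\bar w(S)\mid S_A]\le\Phi(A).
\end{equation}

Divide the placements into classes according to the values of
\[
I=\pi([M])\cap A,\qquad \iota=\pi^{-1}|_I,\qquad d=\pi^{-1}(0),\qquad J=\pi^{-1}(Z).
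\]
Write $\alpha=|I\cap Z|$, $\beta=|I\cap\Gamma|$ and $j=|J|$. A class contains at most $(\ell-\alpha)_{j-\alpha}(g-\beta)_{M-j-1-\beta}$ placements. Its total weight is therefore at most $1/(hq(\ell)_\alpha(g)_\beta)$.

Given $S_A$, the frame read through $\pi$ has the fixed pairs $S_I$ at the coordinates specified by $\iota$, the element $x$ at coordinate $d$, and i.i.d.~pairs elsewhere. This law does not depend on $J$. The placement is consistent exactly when the frame lies in the event
\[
B(d,J)=\{\cA_p\text{ selects }d\text{, and the frame coordinates selected before }d\text{ form }J\}.
\]
For a fixed $d$ these events are disjoint. Hence, for fixed $(I,\iota)$, their probabilities sum over $(d,J)$ to at most $M$. Given $I$, there are at most $(M)_\alpha(M)_\beta$ choices of $\iota$. Since $M\le\min(\ell,g)$,
\[
\E[w(x,S)\mid S_A]\le\frac{M}{hq}\sum_{I\subseteq A}\frac{(M)_\alpha(M)_\beta}{(\ell)_\alpha(g)_\beta}
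\le\kappa\sum_{I\subseteq A}\Big(\frac M\ell\Big)^\alpha\Big(\frac Mg\Big)^\beta=\kappa\,\Phi(A).
\]
For $\bar w$, position $0$ holds an independent pair from $\cD$, so the law of the frame depends on neither $d$ nor $J$. The events $B(d,J)$ with a common value of $|J|$ are disjoint, and $|J|$ takes $hq$ values. The factor $M$ in the numerator is thus replaced by $hq$. This proves (\ref{eq:cond}).

For $s\ge0$, expand
\[
\E[w(x,S)^{s+1}]=\sum_{\pi_1,\ldots,\pi_s}\omega(\pi_1)\cdots\omega(\pi_s)\,
\E\big[\one[\pi_1,\ldots,\pi_s\text{ are consistent}]\,w(x,S)\big].
\]
The indicator is a function of $S_A$, where $A$ is the union of the images of $\pi_1,\ldots,\pi_s$, without position $0$. We have $|A\cap Z|\le s(h+1)q$ and $|A\cap\Gamma|\le sM$. As $\ell\ge L$ and $g\ge G$, (\ref{eq:sigma}) gives $\Phi(A)\le e^{s\sigma}$. By (\ref{eq:cond}), $\E[w^{s+1}]\le\kappa e^{s\sigma}\E[w^s]$. Therefore
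\[
\E[w(x,S)^t]\le\kappa^te^{\sigma t(t-1)/2}\le\kappa^te^{t/(2h)}.
\]
Markov's inequality now gives $\P[w(x,S)>nK]\le n^{-t}e^{-t/(2h)}\le n^{-10}c^{-5}$, which is (a).

By Lemma~\ref{lem:mix}, $\E[\bar w]=1$. Moreover, $\bar w$ is a sum over $\pi$ of nonnegative terms, each depending only on the entries of $S$ in the image of $\pi$. Expanding one factor of $\bar w^2$ in this way and applying (\ref{eq:cond}) gives $\E[\bar w^2]\le e^\sigma\E[\bar w]$.
\end{proof}

\begin{theorem}\label{thm:equiv}
For every $k$-pool algorithm $\cA_p$ and every $h\ge1$, $\Ares$ is equivalent to $\cA_p$. Moreover, it determines a transcript with exactly the distribution of the transcript of $\cA_p$.
\end{theorem}

\begin{proof}
The invariants hold initially. Suppose that they hold at the start of a step, and condition on $H$. By Lemma~\ref{lem:mix}, $(v,S)$ has density $w_n$ on the event that layer $n$ is drawn. The same is then true of $(v',S')$. For $n=0$ this is Lemma~\ref{lem:wait}(a). For $n\ge1$ it is Lemma~\ref{lem:rare}, whose hypothesis holds with $\gamma=n^2c$ by Lemma~\ref{lem:moment}(a). Summing over $n$, we find that $(v',S')$ has density $w$.

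Given the layer and $(v',S')$, the new stack has law $\cD^\infty$. For $n=0$ this is Lemma~\ref{lem:wait}(b), and for $n\ge1$ the stack is neither read nor changed. By Lemma~\ref{lem:mix}, (I1) holds after unmixing.

The array $(v',S')$ is revealed on $\{0\}\cup Z$. After unmixing, these positions supply the first $U+\tau$ selections in the new frame and the first $L-U$ spares, where $U$ is the new phase. No pair has been duplicated. So (I2) holds with $\tau+1$ in place of $\tau$.

After step $q$, the first $U+q$ selections in the frame are revealed. These are all $q$ selections in its first pool, and the next $U$ selections. Moving this pool to $H$ and refilling $F$ from $R$ therefore gives both invariants for the first step of the next stage.

At termination $H\sim\cD^{km}$, all the pairs that $\cA_p$ selects in $H$ are revealed, and $(O_1,\ldots,O_k)$ is the output of $\cA_p$ on $H$. The algorithm also knows the transcript of this run.
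\end{proof}

\subsection{The number of selections and iterations}

The waits in a stage observe about $m$ elements, and the stage ends by taking $m$ pairs for a new pool. The stack lets the same observations serve both purposes. The following lemma, proved in Appendix~\ref{ap:proofs}, shows that the pushed pairs supply almost all of the demand when $h$ and $k$ are large.

\begin{lemma}\label{lem:stack}
Let $\Delta$ be the number of entries of the initial stack that $\Ares$ pops. Then $\E[\Delta]\le 2kqK/h+hK+1$.
\end{lemma}

\begin{theorem}\label{thm:cost}
For every $k$-pool algorithm, every $\cD$ and every $h\ge1$, $\Ares$ satisfies
\[
\E[\nselect]\le(k+3b)\,q\qquad\text{and}\qquad\E[\niter]\le(e^{4/h}k+5b)\,m,
\]
where $b\le88h^4m\ln(24km)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rare}(c) and (\ref{eq:params}), the expected number of fresh reservoirs in the entire run is at most
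\[
kq\sum_{n\ge1}\frac{K}{n^2c-1}\le\frac{4kqK}{c}\le1 .
\]
The same bound holds for the expected number of other elements observed in calls to $\Rare$.

The initialization makes $M+L$ selections. A fresh reservoir takes at most $L+q$ selections, and each step makes exactly one further selection. Hence
\[
\E[\nselect]\le kq+2L+M+q\le kq+3L .
\]

The initialization observes $M+L+G$ elements, and a fresh reservoir takes $M+L+G-1$. By Lemma~\ref{lem:wait}(a), layer $0$ contributes at most $K$ observations per step in expectation. The only remaining observations are those counted by $\Delta$. By Lemma~\ref{lem:stack},
\[
\E[\niter]\le(1+2/h)\,kqK+2(M+L+G)+hK+1 .
\]
By (\ref{eq:params}), the first term is at most $e^{4/h}km$. Since $L\le G$ and $hK\le3M$, the other terms sum to at most $4G+5M+1\le5G$.
\end{proof}

Taking $h=\lceil8/\epsilon\rceil$ gives the bounds stated in the introduction. Optimizing $h$ gives the following.

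\begin{corollary}\label{cor:upper}
Let $\xi=m\ln(24km)/k$. For all $q\le m$,
\[
\ovh(k,m,q)\le1+600\max\{\xi^{1/5},\xi\}.
\]
In particular, $\ovh(k,m,q)\to1$ uniformly in $q$ whenever $k/(m\log(2m))\to\infty$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:cost}, the overhead is at most $e^{4/h}+440h^4\xi\le1+54/h+440h^4\xi$. Take $h=\max\{1,\lfloor\xi^{-1/5}\rfloor\}$. The last claim follows from
\begin{equation}\label{eq:xi}
\xi=\frac{m\ln(24m^2)}{k}+\frac{\ln(k/m)}{k/m}.\qedhere
\end{equation}
\end{proof}

A hard limit on the number of selections is also possible. If each call to $\Rare$ is replaced by $\Wait(w_n,K,S)$, then the proof of Theorem~\ref{thm:equiv} still applies, and the algorithm always makes exactly $kq+L+M$ selections. The expected stream length is no longer covered by Theorem~\ref{thm:cost}. However, the two versions coincide unless some step draws a layer $n\ge1$, and by Lemma~\ref{lem:moment}(a) this has probability at most $kqK\sum_{n\ge1}(n^2c)^{-5}\le c^{-4}$.

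\section{Lower bounds}\label{sec:lower}

The lower bounds below already hold for independent repetitions of one pool algorithm. They also hold for stream algorithms that know $\cD$.

\subsection{A lower bound on the number of iterations per pool}

The output has only $kq$ pairs, so one might hope to observe fewer than $km$ elements. This is impossible for the utility-based algorithms of \citet{SH16}, however many selections are allowed.

\begin{theorem}\label{thm:rate}
Let $\cA$ be a $1$-pool algorithm whose first selection maximizes a fixed function $\cU:\cX\to\mathbb{R}$ over the pool. Suppose that $\cU(X)$ has no atoms for $X\sim\cD_X$. Then every stream algorithm that is $\cD$-equivalent to $\cA^k$ has $\E[\niter]\ge km$.
\end{theorem}

\begin{proof}
For $p\in(0,1)$, choose a set $B=\{x:\cU(x)>u\}$ with $\cD_X(B)=p$. Whenever a pool meets $B$, its first selection is in $B$. So the expected number of output elements in $B$ is at least $k(1-(1-p)^m)$. By Wald's identity, the expected number of observed elements in $B$ is $p\,\E[\niter]$. Divide by $p$ and let $p\to0$.
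\end{proof}

\subsection{A lower bound with few spare selections}

It is natural to try to dispense with the spares, by letting the selections for different pools serve as spares for each other. The next theorem shows that this fails in general. It holds even for approximate emulation.

The proof, given in Appendix~\ref{ap:proofs}, uses elements of two colors. The pool algorithm normally selects blue elements. In about one pool out of $k$, it finds and selects $q$ red elements that satisfy a very unlikely relation. An emulator with few spare selections can hold only a few red elements, and so it waits a long time for this relation to occur.

\begin{theorem}\label{thm:direct}
Let $m\ge16q$ and $k\le2^m$, and set $r=\lfloor m/16\rfloor$. There are a $1$-pool algorithm $\cA$ and a distribution $\cD$ such that the following holds for every integer $s\ge0$. If the output of a stream algorithm is within total variation distance $1/32$ of the output of $\cA^k$ under $\cD$, and $\E[\nselect]\le kq+s$, then
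\[
\E[\niter]\ge k\,\binom rq\Big/\binom{q-1+32s}{q-1}.
\]
If $q+32s\le r$, the right-hand side is at least $k\,\frac rq\big(\frac{r}{q+32s}\big)^{q-1}$.
\end{theorem}

For $s=0$ the bound is $k\binom rq$. For $q\le m/128$ it remains at least $k2^q$ as long as $s\le m/4096$. In contrast, Theorem~\ref{thm:cost} with $h=1$ uses $s=O(qm\log(2km))$ spare selections, and observes $O(km+m^2\log(2km))$ elements.

\subsection{A lower bound on the overhead}

We can now show that the number of pools required in Corollary~\ref{cor:upper} is nearly optimal.

\begin{theorem}\label{thm:overhead}
If $m\ge16q$ and $k\le m/q$, then
\[
\ovh(k,m,q)\ge\frac1{2112}\Big(\frac{m}{kq}\Big)^{1-1/q}.
\]
Consequently, there are absolute constants $C_1,C_2>0$ such that for all $m\ge128$ and $k\ge1$,
\[
C_1\Big(1+\frac{m}{k\log m}\Big)\le\max_{q\le m}\ovh(k,m,q)\le C_2\Big(1+\frac{m\log m}{k}\Big).
\]
\end{theorem}

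\begin{proof}
Consider a stream algorithm with finite overhead $\lambda\ge1$ that is equivalent to the algorithm $\cA^k$ of Theorem~\ref{thm:direct}. That theorem applies with $s=\lfloor\lambda kq\rfloor$. We have $q+32s\le33\lambda kq$ and $r\ge m/32$. If $r\le33\lambda kq$, then $\lambda\ge m/(1056kq)$, which suffices. Otherwise,
\[
\lambda km\ge k\,\frac{m}{32q}\Big(\frac{m}{1056\lambda kq}\Big)^{q-1}.
\]
Since $32q\cdot1056^{q-1}\le2112^q$, the first claim follows.

For the second claim, take $q=\lceil\log_2m\rceil$, so that $16q\le m$ and $(m/(kq))^{1/q}\le2$. If $k\le m/q$, the overhead is at least $m/(4224kq)$. It is also always at least $1$, and these two facts give the lower bound. The upper bound follows from Corollary~\ref{cor:upper}, since $\xi\le1+m\ln(24m^2)/k$ by (\ref{eq:xi}).
\end{proof}

\section{Active learning from a sequence of pools}\label{sec:active}

For binary classification, \citet{SH16} exhibit a problem that a pool-based learner solves with $m$ examples and $q$ labels, while a stream-based learner with $q$ labels needs $\Omega(qm/\log q)$ examples. Our result shows that pools much smaller than the square root of the total sample size can save only a vanishing fraction of the examples and labels. No assumption on the hypothesis class or on the noise is needed.

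\begin{corollary}
Consider an active learner that processes $n$ unlabeled examples in consecutive pools of size $m$. Suppose that it requests $Q\ge1$ labels in total, the same number from each pool. If $m=o(\sqrt{n/\log n})$, then there is a stream-based learner that uses $(1+o(1))n$ examples and $(1+o(1))Q$ labels in expectation, and whose output classifier has the same distribution under every $\cD$.
\end{corollary}

\begin{proof}
After the tagging described in Section~\ref{sec:def}, the classifier is a function of the transcript. Apply Theorem~\ref{thm:equiv} with $k=n/m$, choosing $h$ as in Corollary~\ref{cor:upper}. Here $\xi=m^2\ln(24n)/n\to0$.
\end{proof}

For black-box emulation of the selections, the exponent $1/2$ is optimal: Theorem~\ref{thm:overhead} with $q=2$ gives an overhead of $\Omega(m/\sqrt n)$.

\section{Conclusions}\label{sec:conc}

We studied the cost of emulating a sequence of pools on a stream. Although one pool can be exponentially expensive, a long sequence can be emulated exactly with essentially the resources of the original algorithm. For every algorithm and budget, $O(m\log m)$ pools suffice for a constant overhead, and in the worst case $\Omega(m)$ pools are needed.

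Several questions remain. Theorem~\ref{thm:overhead} is tight up to logarithmic factors in the worst case over $q$, but for a given large $q$ our bounds leave a gap of about a factor of $q$. Closing it would determine whether the necessary number of spare selections is closer to $m$ or to $qm$. We do not know the optimal rate at which the overhead tends to one. Finally, evaluating $w$ involves a sum over exponentially many placements, and it would be useful to know which pool algorithms admit an efficient emulator with the same guarantees.

\appendix
\section{Additional Proofs}\label{ap:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
The procedure hides $S$ among fresh reservoirs. This lowers the density, unless $f(x,\cdot)$ is positive on one of the fresh reservoirs as well. In that unlikely case, it repeats the construction on the whole collection.

Let $\mu_0=\mu$ and $f_0=f$. For $r\ge1$, let $\mu_r$ be the law of a tuple of $\gamma^r$ independent samples from $\mu_{r-1}$. For such a tuple $\bS$, define
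\[
\bar f_r(x,\bS)=\gamma^{-r}\sum_{a=1}^{\gamma^r}f_{r-1}(x,\bS(a)),\qquad
\nu_r(x,\bS)=|\{a:f_{r-1}(x,\bS(a))>0\}|,
\]
\[
\varphi_r=\bar f_r\,\one[\nu_r=1],\qquad f_r=\bar f_r\,\one[\nu_r\ge2].
\]
Then $\bar f_r=\varphi_r+f_r$, and by induction $f_r\le K$ and $\varphi_r\le K\gamma^{-r}$.

Starting from $S_0=S$, the procedure does the following for $r=1,2,\ldots$. It uses fresh reservoirs to draw $\gamma^r-1$ samples from $\mu_{r-1}$. It forms $S_r$ by inserting $S_{r-1}$ among them, at a uniformly random place $a_r$. If $\nu_r(x,S_r)\ge2$, it continues to round $r+1$. Otherwise it stops, and calls
\[
v'=(x',y')\leftarrow\Wait(\varphi_r,K\gamma^{-r},S_r).
\]
It then sets $S'_r=S_r$. For $s=r,\ldots,1$, it draws $a'_s$ with probability proportional to $f_{s-1}(x',S'_s(a'_s))$, and sets $S'_{s-1}=S'_s(a'_s)$. It returns $(v',S'_0)$.

\emph{Cost.} By induction, $(v,S_{r-1})$ has density $f_{r-1}$ on the event that round $r$ is reached, and $(v,S_r)$ has density $\varphi_r$ on the event that the procedure stops in round $r$. Let $\delta_r=\gamma^{-(2^r+2r+4)}$. For every $x$ we have $\mu_r\{f_r(x,\cdot)>0\}\le\delta_r$. Indeed, this is the hypothesis for $r=0$, and for $r\ge1$ a union bound over pairs of places gives the bound $(\gamma^r\delta_{r-1})^2=\delta_r$.

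Round $r$ is therefore reached with probability at most $K\delta_{r-1}$. In particular the procedure stops almost surely, which gives (a). Round $r$ draws fewer than $\gamma^{r(r+1)/2}$ fresh reservoirs. Since $r(r-1)/2\le2^{r-1}$, their expected total number is at most
\[
K\sum_{r\ge1}\gamma^{r(r+1)/2-2^{r-1}-2r-2}\le K\sum_{r\ge1}\gamma^{-r}=\frac K{\gamma-1}.
\]
By Lemma~\ref{lem:wait}(a), the expected number of elements observed by $\Wait$ is also at most $\sum_{r\ge1}K\gamma^{-r}$. This proves (c).

\emph{Distribution.} On the event that the procedure stops in round $r$, the tuple $(v,S_r,a_1,\ldots,a_r)$ has density
\[
f_0(x,S_0)\,\one[\nu_r(x,S_r)=1]\prod_{s=1}^{r-1}\one[\nu_s(x,S_s)\ge2]\prod_{s=1}^r\gamma^{-s},
\]
where $S_{s-1}=S_s(a_s)$. With the convention $0/0=0$, this equals the telescoping product
\[
\varphi_r(x,S_r)\prod_{s=1}^r\frac{f_{s-1}(x,S_{s-1})}{\gamma^s\bar f_s(x,S_s)} .
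\]
By Lemma~\ref{lem:wait}(a) and the rule for drawing $a'_s$, the last expression is also the density of $(v',S_r,a'_1,\ldots,a'_r)$ on this event. So $(v',S'_0)$ and $(v,S_0)$ have the same law on this event. Summing over $r$ proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stack}]
Number the steps of the entire run by $s=1,\ldots,kq$, and let $T_s$ be the number of pairs pushed in step $s$. An initial entry is popped only when no pushed entry remains. Since $m\le qK$,
\begin{equation}\label{eq:delta}
\Delta=\max_{0\le i\le k}\Big(im-\sum_{s\le iq}T_s\Big)\le\max_{0\le u\le kq}\ \sum_{s\le u}(K-T_s).
\end{equation}

Condition on everything up to and including the choice of the layer in step $s$, and let $\bar w_s$ be the value of $\bar w(S)$ in that step. In layer $0$, $T_s$ is geometric, with parameter at most
\[
p_s:=\min\{1,\max(1,\bar w_s)/K\}.
\]
On an enlarged probability space we can therefore define $T'_s\le T_s$ that is conditionally geometric with parameter $p_s$. Since $K\ge1$, its conditional mean $a_s=1/p_s$ lies between $K/\max(1,\bar w_s)$ and $K$, and its conditional variance is at most $K^2$. In the other layers, set $T'_s=a_s=0$. In all cases,
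\begin{equation}\label{eq:split}
K-T_s\le(K-a_s)+(a_s-T'_s).
\end{equation}

The terms $a_s-T'_s$ are martingale differences. By Doob's $L^2$ inequality, the expected maximum of their partial sums is at most
\[
2K\sqrt{kq}\le kqK/h+hK .
\]

The terms $K-a_s$ are nonnegative, and
\[
\E[K-a_s]\le K\,\E[(1-1/\bar w_s)_+]+K\,\P[\text{step $s$ draws a layer }n\ge1].
\]
Given $H$, the reservoir in step $s$ has density $\bar w$ with respect to $\mu$. By Lemma~\ref{lem:moment}(b),
\[
\E[(1-1/\bar w_s)_+\mid H]=\int(\bar w-1)_+\,d\mu=\frac12\int|\bar w-1|\,d\mu\le\frac12\sqrt{e^\sigma-1}\le\sqrt\sigma\le\frac1h .
\]
By Lemma~\ref{lem:moment}(a), the probability of a layer $n\ge1$ is at most $K\sum_{n\ge1}(n^2c)^{-5}\le2Kc^{-5}$. Using (\ref{eq:params}),
\[
\sum_{s=1}^{kq}\E[K-a_s]\le kqK/h+2kqK^2c^{-5}\le kqK/h+1 .
\]
Combining the two bounds with (\ref{eq:delta}) and (\ref{eq:split}) proves the lemma.
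\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Let $\cD_X$ be uniform on $\cX=[0,16)$, and let all responses be $0$. Call the elements of $[0,1)$ \emph{red} and the others \emph{blue}. Let $\rho=1/(k\binom rq)$. A set of $q$ red elements is \emph{special} if the fractional part of its sum is less than $\rho$.

The algorithm $\cA$ first shuffles its pool, which makes it permutation invariant. Call the shuffled pool \emph{special} if it has at least $r$ red elements, and the first $r$ of them contain a special set. On a special pool, $\cA$ selects the first such set in a fixed order. On any other pool, it selects $q$ blue elements if there are that many, and the first $q$ elements otherwise.

Let $E$ be the event that the output $(O_1,\ldots,O_k)$ contains exactly $q$ red elements in total, and that they form a special set. We prove two claims.

\textbf{Claim 1: under $\cA^k$, $\P[E]\ge1/8$.}
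Among $r$ independent red elements, each set of size $q$ is special with probability $\rho$. These events are pairwise independent: one of any two distinct sets has an element outside the other, and this element makes its sum uniform modulo $1$. By the Bonferroni inequalities, the probability that some set is special lies between $1/k-1/(2k^2)\ge1/(2k)$ and $1/k$.

A binomial variable with parameters $(m,p)$ is at least $\lfloor mp\rfloor$ with probability at least $1/2$ \citep{KB80}. Hence the probability $\theta$ that a pool is special lies in $[1/(4k),1/k]$. The function $k\theta(1-\theta)^{k-1}$ increases on this interval. So exactly one of the $k$ pools is special with probability at least
\[
\frac14\Big(1-\frac1{4k}\Big)^{k-1}\ge\frac3{16}.
\]
A pool with fewer than $q$ blue elements has at least $m/2+1$ red ones. This has probability at most $2^m16^{-(m/2+1)}=2^{-m}/16$. As $k\le2^m$, the probability that it happens in some pool is at most $1/16$. Claim 1 follows.

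\textbf{Claim 2: the stream algorithm has $\rho\binom B{q-1}\E[\niter]\ge1$, where $B=q-1+32s$.}
By Claim 1, its output satisfies $E$ with probability at least $3/32$. The variable $\nselect-kq$ is a nonnegative integer with mean at most $s$. It therefore exceeds $32s$ with probability at most $s/(32s+1)\le1/32$. So with probability at least $1/16$, the algorithm selects a special set, while selecting at most $q+32s$ red elements in the entire run.

Let $E_n$ be the event that the algorithm reaches iteration $n$ having selected at most $B$ red elements, and that the $n$'th element forms a special set with $q-1$ of them. Considering the arrival of the last element of the special set, we get $\sum_n\P[E_n]\ge1/16$. On the other hand, the $n$'th element is independent of the past, and it completes any fixed $q-1$ red elements to a special set with probability $\rho/16$. Thus
\[
\P[E_n]\le\P[\niter\ge n]\binom B{q-1}\frac\rho{16}.
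\]
Summing over $n$ proves Claim 2, which is the first bound in the theorem.

Finally, suppose that $B+1=q+32s\le r$. Then
\[
\binom rq\Big/\binom B{q-1}=\frac rq\prod_{i=1}^{q-1}\frac{r-i}{B+1-i}\ge\frac rq\Big(\frac r{B+1}\Big)^{q-1}.\qedhere
\]
\end{proof}

\end{document}
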